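# Sharp limits of minimum density power divergence estimation for the Generalized Extreme-Value distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimum density power divergence estimator, with tuning parameter $\alpha\in(0,1]$, has been proposed as a robust way to fit the Generalized Extreme-Value (GEV) distribution. Its existing theory provides some consistent sequence of minimizers under a correct model. We determine how far this can be extended.

First, for every sample, the criterion is unbounded below at each shape above an explicit value $\zeta_n\sim\log n/(\alpha\log(1+1/\alpha))$. For GEV data with shape at least $-1$, its global minimizer over shapes in $[-1,\zeta_n-\delta]$ is consistent for every $\delta>0$. The same theorem gives a sharp threshold for the number of outliers tolerated under any cap on the shape.

Second, suppose the data have a sufficiently smooth density whose best GEV fit is unique and nondegenerate, with shape $\xi^*\in(-1,0)$, and that this density is positive at the fitted endpoint. If $\xi^*<-\alpha/(1+\alpha)$, the criterion has a number of local minimizers proportional to $n$, and they fill a curve. If $\xi^*>-\alpha/(1+\alpha)$, all nearby local minimizers are consistent.

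Third, in the same setting, if $\xi^*<-2\alpha/(1+2\alpha)$, no estimator reaches the best fit at rate $n^{-1/2}$ locally uniformly. We find the exact minimax rate over Hölder classes.

## 1 Introduction

The *Generalized Extreme-Value* (GEV) distribution is the standard model for block maxima (Coles, 2001). Records of maxima are short and often contain atypical values, which motivates robust alternatives to *Maximum Likelihood* (ML). One is the *Minimum Density Power Divergence* (MDPD) estimator of Basu et al. (1998). Juárez and Schucany (2004) studied it for the generalized Pareto distribution, and Huet and Prosdocimi (2025), hereafter HP, for the GEV distribution.

Theorem 3.1 of HP states that, for GEV data with shape $\xi_0>-(1+\alpha)/(2+\alpha)$, there exists a consistent and asymptotically normal sequence of MDPD estimators. It does not say which minimizer to compute. It also does not cover contaminated data, although their Remark 3.1 expects similar results under misspecification.

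For ML, the choice of maximizer is understood. Dombry (2015) and Bücher and Segers (2017) treat local or compactly constrained maximizers. Zhang and Shaby (2022) show, under conditions on the true shape, that the local maximizer is eventually global over a range of shapes growing like $n$. For the MDPD estimator, Basu et al. (1998) observed that a point mass can make the scale of a normal fit collapse. The general breakdown bounds of Roy et al. (2023) do not cover such collapse. We know of no global consistency result for the MDPD estimator in the GEV model with an unbounded range of shapes.

In this paper, we find the limits of three natural extensions of the theorem of HP.

* **Global minimizers.** The estimator as defined by HP, an unrestricted minimizer, exists for no sample. We find the largest cap on the shape that restores existence and consistency, up to an arbitrarily small additive constant. It grows like $\log n$.
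* **Local minimizers.** Suppose a smooth contamination puts density at the fitted endpoint and the fitted shape is below $-\alpha/(1+\alpha)$. Then asymptotically every observation in a fixed interval above that endpoint creates one local minimizer. The threshold on the shape is sharp.
* **Rates under misspecification.** In the same setting, below the shape $-2\alpha/(1+2\alpha)$, we prove a local minimax lower bound slower than $n^{-1/2}$, valid for all estimators of the MDPD target. A smoothed criterion attains it.

Several ideas have precedents. Counting observations in short intervals is used by Chen et al. (2008) to control degenerate mixture likelihoods. Reeds (1985) showed that outliers create false roots of the Cauchy likelihood equation, but their number stays bounded in probability. Chernoyarov et al. (2018) found that a misspecified cusp slows the ML estimator in a white noise model. Our smoothing uses a twicing kernel, as in Newey et al. (2004).

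Section 2 fixes notation and Section 3 states the results. Section 4 applies them to the contamination model of HP, and Section 5 concludes. Proofs are in the Appendix.

## 2 Background

Throughout, $\alpha\in(0,1]$ is fixed and $c=1+1/\alpha$. We write $P\phi=\int\phi\,dP$, and "whp" means with probability tending to one.

### 2.1 Generalized extreme value distribution

For $\theta=(\mu,\sigma,\xi)$, the GEV density on its support is
$$f_\theta(x)=\sigma^{-1}u^{1+\xi}e^{-u},\qquad u=\big(1+\xi(x-\mu)/\sigma\big)^{-1/\xi},$$
with the usual limit at $\xi=0$. At $\xi=-1$ we give it the value $1/\sigma$ at the endpoint. Let $\Theta=\{\theta:\sigma>0,\ \xi\ge-1\}$. On $\Theta$ the sets $\{f_\theta>y\}$ are intervals. With $a=\alpha(1+\xi)$,
$$M_\theta:=\max f_\theta=\frac{(1+\xi)^{1+\xi}e^{-(1+\xi)}}{\sigma},\qquad Q_\theta:=\int f_\theta^{1+\alpha}=\frac{\Gamma(a+1)}{\sigma^\alpha(1+\alpha)^{a+1}}.$$

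For $-1<\xi<0$ we also use the coordinates $(b,\eta)$. Here $b=\mu-\sigma/\xi$ is the upper endpoint and $\eta=(\lambda,k)=(-\sigma/\xi,-1/\xi)$. Then $cf_\theta^\alpha(x)=h_\eta(b-x)$, where
$$h_\eta(t)=c\,(k/\lambda^k)^\alpha\,t^{\kappa}e^{-\alpha(t/\lambda)^k}\,\mathbf 1\{t>0\},\qquad \kappa=\alpha(k-1).\tag{1}$$
Note that
$$\kappa<1\iff\xi<-\frac{\alpha}{1+\alpha},\qquad \kappa<\frac12\iff\xi<-\frac{2\alpha}{1+2\alpha}.$$

### 2.2 Minimum density power divergence estimators

For a law $P$, put
$$H(\theta;P)=Q_\theta-c\,Pf_\theta^\alpha .$$
We write $H(\theta;g)$ when $P$ has density $g$, and $H_n$ when $P$ is the empirical law of the data. An MDPD estimator minimizes $H_n$, and its target minimizes $H(\cdot;g)$. If $g=f_{\theta_0}$, then $H(\theta;g)-H(\theta_0;g)$ is the density power divergence, so the unique target is $\theta_0$.

The global behavior of $H_n$ is governed by the scale-free ratio
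$$R_\alpha(\xi):=\frac{cM_\theta^\alpha}{Q_\theta}=\frac{(1+\alpha)^2}{\alpha}\,\frac{(1+1/\alpha)^a\,a^ae^{-a}}{\Gamma(a+1)}.\tag{2}$$
Its logarithm is strictly convex, since the second derivative in $a$ is $1/a-\sum_{j\ge1}(a+j)^{-2}>0$. By Stirling's formula, as $\xi\to\infty$,
$$R_\alpha(\xi)\sim\frac{(1+\alpha)^2}{\alpha}\,\frac{e^{L_\alpha(1+\xi)}}{\sqrt{2\pi\alpha(1+\xi)}},\qquad L_\alpha=\alpha\log(1+1/\alpha).\tag{3}$$
Formulas (2) and (3) hold for every $\alpha>0$, and $L_\alpha$ is strictly increasing in $\alpha$. For $n>R_\alpha(-1)=(1+\alpha)^2/\alpha$, the equation $R_\alpha(\xi)=n$ has a unique root
$$\zeta_n=\frac{\log n+\tfrac12\log\log n}{L_\alpha}+O(1).$$

## 3 Limits of the MDPD estimator for GEV distributions

### 3.1 Global minimizers

HP minimize over all shapes above $-(1+\alpha)/\alpha$. For $\xi<-1$ the density is unbounded at its endpoint, so $H_n\to-\infty$ as that endpoint decreases to an observation. We therefore work on $\Theta_n=\{\theta\in\Theta:\xi\le\bar\xi_n\}$, for a cap $\bar\xi_n\ge-1$, and set
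$$\bar R_n=\max_{-1\le\xi\le\bar\xi_n}R_\alpha(\xi)=\max\{R_\alpha(-1),R_\alpha(\bar\xi_n)\}.$$
A *modification* of a sample replaces at most $m_n\le n-1$ observations by arbitrary values, which may depend on the data.

**Theorem 3.1 (Existence and consistency).** *Let $X_1,\dots,X_n$ be i.i.d. with a bounded density $g$, and compute $H_n$ from a modification of this sample.*

1. *If $(m_n+1)\bar R_n>n$, every sample has a modification for which $\inf_{\Theta_n}H_n=-\infty$.*
2. *If $\limsup_n(m_n+1)\bar R_n/n<1$, there is a compact set $\mathcal K\subset\Theta$ with the following property. Whp, for all modifications, $H_n$ attains its infimum on $\Theta_n$ and all its minimizers lie in $\mathcal K$.*
3. *Assume the condition of part 2 and $m_n=o(n)$. If $H(\cdot;g)$ has a unique minimizer $\theta^*$ on $\Theta$ and $\bar\xi_n\ge\xi^*$, these minimizers converge to $\theta^*$ in probability, uniformly over modifications.*

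The proof is in Appendix B. Take $m_n=0$ and note that $R_\alpha(\zeta_n-\delta)/n\to e^{-L_\alpha\delta}<1$ by (3). This gives the following statement.

**Corollary 3.1 (The largest cap).** *If $\bar\xi_n>\zeta_n$, then $\inf_{\Theta_n}H_n=-\infty$ for every sample. If $\bar\xi_n=\zeta_n-\delta$ with $\delta>0$ fixed, and the data are i.i.d. GEV with $\xi_0\ge-1$, then a global minimizer on $\Theta_n$ exists whp, and all global minimizers are consistent.*

For example, $\zeta_{50}\approx9.1$ when $\alpha=0.1$. For a fixed cap $\bar\xi$, parts 1 and 2 identify the asymptotic breakdown point, with scale collapse counted as breakdown, as
$$1/\max\{R_\alpha(-1),R_\alpha(\bar\xi)\}.$$
It decays exponentially in $\bar\xi$. For $\bar\xi=1$ it is about $4.4\%$ at $\alpha=0.05$ and $7.9\%$ at $\alpha=0.1$. The harmful configuration is a set of tied values, such as years of zero flow.

### 3.2 Local minimizers

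One might avoid the cap by accepting a local minimizer near the target. To study this, let $C^s$ be the Hölder space of bounded functions on $\mathbb R$ of order $s>0$. For integer $s$, the derivative of order $s-1$ is required to be Lipschitz.

**Assumption (A).** The function $H(\cdot;g)$ has a unique minimizer $\theta^*=(b^*,\eta^*)$ on $\Theta$, with $-1<\xi^*<0$. The density $g$ belongs to $C^s$ for some $s>\max(0,1-\kappa^*)$, where $\kappa^*$ is the exponent in (1) at $\theta^*$. The Hessian $J$ of $H(\cdot;g)$ at $\theta^*$ is positive definite.

The Hessian exists by Lemma A.2. Section 4 verifies (A) for contaminated GEV laws.

**Theorem 3.2 (Number and location of local minimizers).** *Let the data be i.i.d. from a density $g$ satisfying (A). There are arbitrarily small neighborhoods $V=[b^*-\rho,b^*+\rho]\times B$ of $\theta^*$, with $B$ a closed ball, for which the following holds. Let $\mathcal L_n$ be the set of local minimizers of $H_n$ in the interior of $V$, and let $\eta(b)$ minimize $H((b,\cdot);g)$ on $B$.*

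1. *If $\xi^*>-\alpha/(1+\alpha)$, then $\mathcal L_n\to\{\theta^*\}$.*
2. *If $\xi^*<-\alpha/(1+\alpha)$ and $g(b^*)>0$, then*
$$\frac{\#\mathcal L_n}{n}\to\int_{b^*}^{b^*+\rho}g>0,\qquad \mathcal L_n\to\{(b,\eta(b)):b^*\le b\le b^*+\rho\}.$$

*Convergence is in probability, and sets converge in Hausdorff distance.*

The proof is in Appendix C. When $\kappa<1$, the criterion has slope $-\infty$ in $b$ immediately above each observation. Above $b^*$ the population slope is positive, so the empirical slope changes sign in almost every gap between consecutive observations. The resulting local minimizers solve the MDPD estimating equations exactly.

**Remark 3.1 (Influence function).** Proposition 3.1 of HP asserts that the influence function is bounded for every $\alpha>0$. Their formula is an invertible affine image of $\nabla_\theta f_\theta^\alpha(x)$. By (1), this gradient has order $(b-x)^{\kappa-1}$ as $x\uparrow b$. The assertion therefore fails when $\xi_0<-\alpha/(1+\alpha)$.

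### 3.3 Rates under misspecification

Let $g$ satisfy (A) with smoothness $s$. Let $\mathcal G_n$ be the set of densities $g+w$ with $\|w\|_{C^s}\le1$ and $\|w\|_\infty\le1/\log n$. For large $n$, each $\tilde g\in\mathcal G_n$ has a unique target $\theta(\tilde g)$, by Lemma A.3.

**Theorem 3.3 (Minimax rate).** *Assume (A), $g(b^*)>0$ and $\xi^*<-2\alpha/(1+2\alpha)$. Put*
$$r_n=n^{-(s+\kappa^*)/(2s+1)}.$$

1. *There is $\gamma>0$ such that*
$$\liminf_n\ \inf_{\tilde\theta_n}\ \sup_{\tilde g\in\mathcal G_n}\mathbb P_{\tilde g}\big(|\tilde\theta_n-\theta(\tilde g)|\ge\gamma r_n\big)\ge\gamma,$$
*where the infimum is over all estimators based on $n$ i.i.d. observations.*
2. *Let $\hat g$ be the kernel density estimator defined in Appendix D, with bandwidth $n^{-1/(2s+1)}$. A minimizer of $H(\cdot;\hat g)$, over any fixed compact subset of $\Theta$ with $\theta^*$ in its interior, has error $O_P(r_n)$ uniformly over $\mathcal G_n$.*

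The proof is in Appendix D. Since $\kappa^*<1/2$, we have $\sqrt n\,r_n\to\infty$ for every $s$. In this range, no additional smoothness of finite order and no change of estimator gives a locally uniform root-$n$ theory for the target.

## 4 Application: contaminated GEV samples

The simulations of HP draw from $g_\varepsilon=(1-\varepsilon)f_{\theta_0}+\varepsilon q$, with $q$ another GEV density. Write $b_0$ and $\kappa_0$ for the endpoint and the exponent at $\theta_0$.

**Proposition 4.1.** *Let $-(1+\alpha)/(2+\alpha)<\xi_0<0$.*

1. *Let $q\in C^s$ be a density, with $s>\max(0,1-\kappa_0)$ and $q(b_0)>0$. For all sufficiently small $\varepsilon>0$, the density $g_\varepsilon$ satisfies (A), possibly with a smaller $s$, and $g_\varepsilon(b^*)>0$. Moreover, $\theta^*\to\theta_0$ as $\varepsilon\to0$.*
2. *Suppose also that $\xi_0<-\alpha/(1+\alpha)$. There is $\rho>0$ such that the following holds for each $x\in(b_0,b_0+\rho)$. If one observation of an i.i.d. sample from $f_{\theta_0}$ is replaced by $x$, then whp $H_n$ has a local minimizer, and this minimizer can be chosen so that its endpoint converges in probability to $x$.*

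The proof is in Appendix E. Part 2 shows that a single outlier creates an inconsistent local minimizer.

Part 1 covers the two types of contaminant for which HP report the largest gains over ML: the same location with a larger scale, or with a larger shape. For their simulated shape $\xi_0=-0.1$, we have $\kappa_0=0.9$ at $\alpha=0.1$ and $\kappa_0=0.45$ at $\alpha=0.05$. For small $\varepsilon$, part 2 of Theorem 3.2 thus applies to both choices, and Theorem 3.3 applies to the second.

We have not quantified how small $\varepsilon$ must be. We make no claim about the particular fits reported by HP.

## 5 Conclusion

Global minimization of the MDPD criterion requires a cap on the shape. The cap can grow only logarithmically, and the number of tolerated outliers falls exponentially as it grows.

For a negative fitted shape, the results also bear on the choice of $\alpha$. Under (A), with positive density at the fitted endpoint, $\alpha<|\xi^*|/(1-|\xi^*|)$ produces a number of local minimizers proportional to $n$. Below half of that value, locally uniform root-$n$ estimation of the target is impossible. The boundary cases $\kappa^*\in\{1/2,1\}$ and the basins of attraction of the spurious minimizers are not treated here.

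## A Additional background

Constants $C$ may change from line to line. We use two uniform laws of large numbers. The first is the Glivenko–Cantelli theorem for intervals. The second applies to a uniformly bounded family $\phi_\theta$, indexed by a compact set, which at each parameter value is continuous in $\theta$ for almost every $x$. It states that $\sup_\theta|P_n\phi_\theta-P\phi_\theta|\to0$ in probability (Newey and McFadden, 1994, Lemma 2.4).

Let $\mathcal K_N=\{|\mu|\le N,\ 1/N\le\sigma\le N,\ -1\le\xi\le N\}$. On $\Theta$, the map $\theta\mapsto f_\theta(x)$ is upper semicontinuous, and it is continuous unless $x$ is the endpoint. Hence $H_n$ is lower semicontinuous and $H(\cdot;g)$ is continuous.

**Lemma A.1.** *Let $G$ be a law with a bounded density $g$.*

*(i) For every $\tau>0$, $\sup_{\theta\in\Theta\setminus\mathcal K_N}G(f_\theta>\tau)\to0$ as $N\to\infty$.*

*(ii) Some $\theta^\circ$ with shape $-1$ satisfies $2Q_{\theta^\circ}-c\,Gf^\alpha_{\theta^\circ}<0$.*

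*Proof.* (i) Consider a sequence of parameters leaving every $\mathcal K_N$, and pass to subsequences.

If $\xi\to\infty$, let $t$ be the distance from the lower endpoint. Then $f_\theta=ue^{-u}/(\xi t)\le1/(\xi t)$, so $G(f_\theta>\tau)\le\|g\|_\infty/(\xi\tau)\to0$.

Otherwise we may assume that $\xi$ converges. If $\sigma\to\infty$, then $M_\theta\to0$. In the remaining cases, either $\sigma\to0$, or $\sigma$ converges and $|\mu|\to\infty$. Then $I=[\mu-D\sigma,\mu+D\sigma]$ satisfies $G(I)\to0$ for each fixed $D$, while
$$G(\{f_\theta>\tau\}\setminus I)\le\tau^{-1}\|g\|_\infty\int_{I^c}f_\theta .$$
The right side is uniformly small for large $D$, by tightness.

(ii) Take $\xi=-1$ and endpoint $\sqrt\sigma$. As $\sigma\to\infty$, we have $\sigma^\alpha(2Q_\theta-cGf_\theta^\alpha)\to2/(1+\alpha)-c<0$. ∎

**Lemma A.2.** *Let $-1<\xi^*<0$, $0<s'\le1$ and $s'+\kappa^*>1$. There is a neighborhood $V$ of $\theta^*$ such that, for all $w\in C^{s'}$, the function $\Phi_w(\theta)=\int h_\eta(t)w(b-t)\,dt$ is twice continuously differentiable on $V$. Its derivatives up to order one are bounded by $C\|w\|_\infty$, and those of order two by $C\|w\|_{C^{s'}}$.*

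*Proof.* Choose $\kappa_-\in(1-s',\kappa^*)$. By (1), on a small neighborhood of $\eta^*$,
$$|\partial_\eta^j\partial_t^ih_\eta(t)|\le Ct^{\kappa_--i}e^{-t}\qquad(t>0,\ i\le2,\ |j|\le2).\tag{4}$$
Since $h_\eta$ is absolutely continuous with integrable derivative, $\partial_b\Phi_w=\int h_\eta'(t)w(b-t)\,dt$. By (4), derivatives in $\eta$ pass under this integral and under the one defining $\Phi_w$.

For smooth $w$ with bounded derivatives, integration by parts gives
$$\partial_b^2\Phi_w=\int_0^\infty h_\eta''(t)\,[w(b-t)-w(b)]\,dt .$$
The integrand is dominated by the integrable function $C\|w\|_{C^{s'}}t^{\kappa_--2+s'}e^{-t}$. Mollification and dominated convergence extend the formula to all $w\in C^{s'}$, and give the continuity and the bounds. ∎

**Lemma A.3.** *Let $g$ satisfy (A). Let $g_j$ be densities, bounded in $C^s$, that converge uniformly to $g$. Then $H(\cdot;g_j)\to H(\cdot;g)$ together with two derivatives, uniformly near $\theta^*$. For large $j$, the density $g_j$ satisfies (A), and its target converges to $\theta^*$.*

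*Proof.* Fix $s'$ with $\max(0,1-\kappa^*)<s'<\min(s,1)$. By interpolation, $\|g_j-g\|_{C^{s'}}\to0$, so Lemma A.2 gives the first claim.

By Scheffé's lemma, $\|g_j-g\|_1\to0$. The criteria therefore converge uniformly on each $\mathcal K_N$. Let $T=c\sup_j\|g_j\|_\infty$. On $\{f_\theta>T\}$ we have $f_\theta^{1+\alpha}\ge cf_\theta^\alpha g_j$, so
$$H(\theta;g_j)\ge-c\tau^\alpha-cT^\alpha\big(G(f_\theta>\tau)+\|g_j-g\|_1\big).$$
By Lemma A.1(ii), $H(\theta^*;g)<0$. By Lemma A.1(i), with $\tau$ small and $N$ large, minimizers exist and lie in $\mathcal K_N$ for large $j$. They therefore converge to $\theta^*$. Near $\theta^*$ the Hessians are positive definite, which gives uniqueness. ∎

## B Proof of Theorem 3.1

Let $P_n$ be the empirical law of the unmodified sample. Write $f,M,Q,R$ for $f_\theta,M_\theta,Q_\theta,R_\alpha(\xi)$, so that $cM^\alpha=RQ$.

**Part 1.** Choose an admissible $\xi$ with $(m_n+1)R>n$. Replace $m_n$ other observations by $X_1$, and put the mode of $f$ at $X_1$. Then
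$$H_n\le Q\big(1-(m_n+1)R/n\big),$$
which tends to $-\infty$ as $\sigma\to0$.

Part 2 rests on the next lemma. It shows that a narrow peak gains essentially no more from the unmodified sample than it would from one observation.

**Lemma B.1.** *For each $\delta>0$ there is $T<\infty$ such that, whp, for all $\theta\in\Theta$ with $R\le n$,*
$$c\,P_n(f^\alpha-T^\alpha)_+\le\delta+(\delta+R/n)\,Q .$$

*Proof.* The following two events hold whp.

(a) Every interval $I$ satisfies $P_n(I)\le C(|I|+\log n/n)$. To see this, partition the line into $\lceil n/\log n\rceil$ intervals of equal probability. By Chernoff's inequality and a union bound, whp each contains at most $8\log n$ observations. An interval $I$ meets at most $\|g\|_\infty|I|\lceil n/\log n\rceil+2$ of them.

(b) No two observations are within distance $n^{-2}/\log n$. The failure probability is at most $\|g\|_\infty/\log n$.

Let $\ell(y)$ be the length of the interval $\{f>y\}$. Then
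$$Q=(1+\alpha)\int_0^\infty y^\alpha\ell(y)\,dy,\qquad cP_n(f^\alpha-T^\alpha)_+=(1+\alpha)\int_T^\infty y^{\alpha-1}P_n(f>y)\,dy .$$
Take $T=2C/\delta$. On (a), for any $Y>0$, the range $T<y\le Y$ contributes to the last expression at most
$$\frac\delta2Q+Cc\,\frac{\log n}{n}\,Y^\alpha.\tag{5}$$

Suppose first that $M^\alpha\le n/\log^2n$ or $R\le n/\log^2n$, and take $Y=M$. For large $n$, the last term of (5) is at most $\delta$ in the first case and at most $\delta Q/2$ in the second. The claim follows.

Now suppose that both $M^\alpha$ and $R$ exceed $n/\log^2n$, and take $Y=M(\log n)^{-2/\alpha}$. The last term of (5) equals $CRQ/(n\log n)$, which is at most $\delta Q/2$ for large $n$.

It remains to treat $y>Y$. By (3), $\xi\ge(1-o(1))\log n/L_\alpha$, and hence $R_2(\xi)\ge n^{L_2/L_\alpha-o(1)}$, uniformly over the parameters considered. Formula (2) with tuning parameter $2$ gives $\int f^3=\tfrac32M^2/R_2(\xi)$. Therefore
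$$\ell(Y)\le Y^{-3}\int f^3=\frac{3(\log n)^{6/\alpha}}{2MR_2(\xi)}\le n^{-1/\alpha-L_2/L_\alpha+o(1)}.$$
Since $\alpha\le1$, we have $1/\alpha+L_2/L_\alpha>2$. By (b), the interval $\{f>Y\}$ contains at most one observation. The range $y>Y$ thus contributes at most $cM^\alpha/n=RQ/n$. ∎

**Part 2.** Choose $\delta_0>0$ such that $(m_n+1)\bar R_n\le(1-\delta_0)n$ for large $n$. Any modification satisfies
$$|H_n(\theta)-H(\theta;P_n)|\le c\,m_nM^\alpha/n=m_nRQ/n .\tag{6}$$
By Lemma A.1(ii), there is $\gamma>0$ such that whp, for all modifications,
$$H_n(\theta^\circ)\le2Q_{\theta^\circ}-cP_nf_{\theta^\circ}^\alpha\le-\gamma .$$

Apply Lemma B.1 with $\delta=\min(\delta_0,\gamma/4)$. Combine it with (6) and the inequality $f^\alpha\le(f^\alpha-T^\alpha)_++\tau^\alpha+T^\alpha\mathbf 1\{f>\tau\}$. Whp, on all of $\Theta_n$,
$$H_n(\theta)\ge\Big(1-\delta-\frac{(m_n+1)R}{n}\Big)Q-\delta-c\tau^\alpha-cT^\alpha P_n(f>\tau).$$
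The first term is nonnegative. Choose $\tau$ with $c\tau^\alpha\le\gamma/4$. By Lemma A.1(i), choose $N$ with $cT^\alpha G(f>\tau)\le\gamma/4$ outside $\mathcal K_N$.

The sets $\{f>\tau\}$ are intervals, so the Glivenko–Cantelli theorem gives $H_n>-\gamma$ on $\Theta_n\setminus\mathcal K_N$, whp. By lower semicontinuity the infimum is attained, and only in $\mathcal K_N$.

**Part 3.** Enlarge $N$ so that $\theta^*\in\mathcal K_N$. Integrating over level sets and using (6), we obtain on $\mathcal K_N$
$$|H_n(\theta)-H(\theta;g)|\le cM^\alpha\Big(\sup_I|P_n(I)-G(I)|+\frac{m_n}{n}\Big).$$
The right side tends to zero uniformly. Continuity of $H(\cdot;g)$ and uniqueness of $\theta^*\in\Theta_n$ give the claim. ∎

## C Proof of Theorem 3.2

Write $H=H(\cdot;g)$. By Lemma A.2, we can choose $B$ small, and then $\rho$ small, so that:

* $\nabla^2H\succeq c_0\,\mathrm{Id}$ on $V$, for some $c_0>0$;
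* the bound (4) holds on $B$, and $\kappa-1$ has constant sign and is bounded away from zero there;
* $\eta(b)$ lies in the interior of $B$.

The profile $\Pi(b)=H(b,\eta(b))$ is strictly convex. Its derivative $\Pi'(b)=\partial_bH(b,\eta(b))$ has the sign of $b-b^*$.

The function $h_\eta(b-x)$ and its first two derivatives in $\eta$ are bounded and continuous. Hence $H_n$, $\nabla_\eta H_n$ and $\nabla_\eta^2H_n$ converge uniformly on $V$. Whp, $\nabla_\eta^2H_n\succeq(c_0/2)\mathrm{Id}$, and $H_n(b,\cdot)$ has a unique minimizer $\eta_n(b)$, interior to $B$, with
$$\sup_b|\eta_n(b)-\eta(b)|\to0 .\tag{7}$$
Every point of $\mathcal L_n$ lies on the graph of $\eta_n$.

**Part 1.** Here $\kappa>1$ on $B$, so $h_\eta'$ is also bounded and continuous. Thus $\nabla H_n\to\nabla H$ uniformly on $V$, and the only zero of $\nabla H$ in $V$ is $\theta^*$. The minimizer of $H_n$ on $V$ is interior whp, so $\mathcal L_n$ is nonempty. The claim follows.

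**Part 2.** Here $\kappa<1$ on $B$. We may assume that $g\ge g_0>0$ on $[b^*-2\rho,b^*+\rho]$.

At $b=X_i$, the right derivative of $H_n$ in $b$ is $-\infty$. No local minimizer therefore has $b=X_i$. Away from these values, $H_n$ is smooth.

Set $h'_\eta(t)=0$ for $t\le0$. The left derivative is then $\partial_b^-H_n=-P_nh'_\eta(b-\cdot)$. For $\Lambda>0$, define
$$D_n^\Lambda(\theta)=-P_n\min\{h_\eta'(b-\cdot),\Lambda\},\qquad e_\Lambda(t)=(Ct^{\kappa_--1}-\Lambda)_+\mathbf 1\{t>0\},$$
with $C$ and $\kappa_-$ from (4). Then $\int e_\Lambda\to0$ as $\Lambda\to\infty$, and
$$D_n^\Lambda-P_ne_\Lambda(b-\cdot)\le\partial_b^-H_n\le D_n^\Lambda .\tag{8}$$
The uniform law of large numbers applies to $D_n^\Lambda$. With (7), it gives, uniformly in $b$,
$$\Pi'(b)-o_P(1)\le D_n^\Lambda(b,\eta_n(b))\le\Pi'(b)+\|g\|_\infty\int e_\Lambda+o_P(1).\tag{9}$$
Fix $\delta\in(0,\rho)$.

*Step 1: whp, no local minimizer has $b\le b^*-\delta$.* On that range, $\Pi'(b)\le\Pi'(b^*-\delta)<0$. For large $\Lambda$, (8) and (9) give $\partial_b^-H_n(b,\eta_n(b))<0$ throughout the range, whp.

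*Step 2: whp, each gap between consecutive observations contains the endpoint of at most one local minimizer.* Suppose $b$ is not an observation, and let $v=(v_1,v_2)\in\mathbb R\times\mathbb R^2$. Bounding the cross term by the arithmetic–geometric mean inequality gives
$$v^\top\nabla^2H_n\,v\ge\frac{c_0}4|v_2|^2+v_1^2\,P_np_\eta(b-\cdot),\qquad p_\eta=-h_\eta''-\frac4{c_0}|\nabla_\eta h'_\eta|^2 .$$
As $t\downarrow0$, uniformly on $B$, the term $-h_\eta''(t)$ is positive and of exact order $t^{\kappa-2}$. Also $|\nabla_\eta h'_\eta(t)|^2=O(t^{2\kappa-2}\log^2t)$, which is of smaller order. Hence, for some $t_0\in(0,\rho]$,
$$p_\eta(t)\ge t^{-1}\mathbf 1\{0<t\le t_0\}-C .$$
For any $t_1\in(0,t_0)$, the uniform law of large numbers now gives
$$\inf P_np_\eta(b-\cdot)\ge g_0\log(t_0/t_1)-C-o_P(1).$$
This is positive whp if $t_1$ is small. Thus $H_n$ is strictly convex on each part of $V$ lying between consecutive observations, which proves the step.

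*Step 3: almost every gap above $b^*+\delta$ contains one.* Let $\gamma=\Pi'(b^*+\delta)/2>0$, and put
$$Z_j=\frac1n\sum_{i\ne j}e_\Lambda(X_j-X_i).$$
Call $j$ good if $Z_j<\gamma$. Since $\mathbb EZ_j\le\|g\|_\infty\int e_\Lambda$, the expected proportion of indices that are not good is at most $\gamma^{-1}\|g\|_\infty\int e_\Lambda$. This is arbitrarily small for large $\Lambda$.

By (8) and (9), whp every good $j$ with $X_j\in[b^*+\delta,b^*+\rho]$ satisfies
$$\partial_b^-H_n(X_j,\eta_n(X_j))>0 .$$
Take such a $j$ whose preceding observation $X_j^-$ is at least $b^*$. This excludes at most one index. Minimize $H_n$ on $[X_j^-,X_j]\times B$. The minimizer has the form $(b,\eta_n(b))$, and $\eta_n(b)$ is interior to $B$. We cannot have $b=X_j^-$, where the right derivative is $-\infty$. Nor can we have $b=X_j$, where the left derivative is positive. The minimizer therefore belongs to $\mathcal L_n$ and has $X_j^-<b<X_j$.

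Let $\Lambda\to\infty$ and then $\delta\to0$. The three steps show that, for each interval $I\subset[b^*-\rho,b^*+\rho]$,
$$\frac1n\#\{(b,\eta)\in\mathcal L_n:b\in I\}\to\int_{I\cap[b^*,\infty)}g$$
in probability. This proves the count. Together with Step 1, (7) and $g\ge g_0$, it also proves the Hausdorff convergence. ∎

## D Proof of Theorem 3.3

Put $\beta=n^{-1/(2s+1)}$, so that $r_n=\beta^{s+\kappa^*}$. We work in the coordinates $(b,\eta)$, which are locally diffeomorphic to $(\mu,\sigma,\xi)$.

**Lower bound.** Choose a smooth function $\psi$, compactly supported in $(0,1)$, with
$$\|\psi\|_{C^s}\le1,\qquad\int\psi=0,\qquad\int t^{\kappa^*-1}\psi(t)\,dt\ne0 .$$
Let $w_n(x)=\beta^s\psi((b^*-x)/\beta)$. Since $g(b^*)>0$, for large $n$ we have $g+w_n\in\mathcal G_n$ and $\int w_n^2/g\le C\beta^{2s+1}=C/n$. The Kullback–Leibler divergence between the laws of the two samples is therefore at most $C$.

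By (1), for some constant $A\neq0$,
$$\partial_b\Phi_{w_n}(\theta^*)=(A+o(1))\,r_n,\qquad\nabla_\eta\Phi_{w_n}(\theta^*)=O(\beta^{s+1})=o(r_n).$$
Now $H(\cdot;g+w_n)=H(\cdot;g)-\Phi_{w_n}$. Lemma A.3 and a Taylor expansion of the gradient give
$$\theta(g+w_n)-\theta^*=A\,r_n\,J^{-1}(1,0,0)^\top+o(r_n).$$
The two targets are thus separated by a positive multiple of $r_n$. Any test between two laws with divergence at most $C$ has error probabilities summing to at least $e^{-C}/2$ (Tsybakov, 2009, Lemma 2.6). Part 1 follows.

**Upper bound.** Let $U$ be a smooth, even, compactly supported function with integral one and vanishing moments of orders $1,\dots,\lfloor s\rfloor$. Put
$$W=2U-U*U,\qquad W_\beta=\beta^{-1}W(\cdot/\beta),\qquad\hat g=W_\beta*P_n,$$
and define $U_\beta$ in the same way. It suffices to treat an arbitrary sequence $g_n\in\mathcal G_n$.

Let $\theta_n=\theta(g_n)$, with endpoint $b_n$ and exponent $\kappa_n$. By Lemmas A.2 and A.3, $|\theta_n-\theta^*|\le C/\log n$. Hence $\beta^{\kappa_n}\le C\beta^{\kappa^*}$.

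*Localization.* Choose $s'$ and $p\ge2$ with $1-\kappa^*<s'<s'+1/p<\min(s,1)$. Let $D=\hat g-\mathbb E\hat g$. Rosenthal's inequality, integrated over $x$, gives
$$\mathbb E\|D\|_p^p+\mathbb E\|\beta D'\|_p^p\le C\big((n\beta)^{-p/2}+(n\beta)^{1-p}\big)\le C\beta^{sp}.$$
Morrey's inequality, applied to $D(\beta\,\cdot)$, then yields
$$\|D\|_{C^{s'}}\le C\beta^{-s'-1/p}(\|D\|_p+\|\beta D'\|_p)=o_P(1).$$
The bias $\mathbb E\hat g-g_n$ tends to zero uniformly and is bounded in $C^s$. By interpolation, $\|\hat g-g\|_{C^{s'}}=o_P(1)$.

Also $\int_{|x|>N}|\hat g|\le\|W\|_1P_n(|x|>N-1)$ for large $n$. Since the laws $g_n$ are tight, it follows that $\|\hat g-g\|_1=o_P(1)$.

Thus $H(\cdot;\hat g)\to H(\cdot;g)$ uniformly on compact sets, and with two derivatives near $\theta^*$. The minimizer $\tilde\theta_n$ is consistent, and local strong convexity gives, whp,
$$|\tilde\theta_n-\theta_n|\le C|\nabla H(\theta_n;\hat g)|=C\,|\nabla\Phi_{\hat g-g_n}(\theta_n)| .$$

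*Size of the gradient.* Each coordinate of this gradient equals $\int\phi\,(\hat g-g_n)$ for a function $\phi$ that vanishes above $b_n$. With $t=b_n-x>0$, formula (1) gives
$$|\phi|\le Ct^{\kappa_n-1}e^{-t},\qquad|\phi'|\le Ct^{\kappa_n-2}e^{-t}.$$
Splitting at $t=2|y|$ gives $\|\phi(\cdot+y)-\phi\|_1\le C|y|^{\kappa_n}$ for $|y|\le1$. The operator $\mathrm{Id}-W_\beta*$ is the square of $\mathrm{Id}-U_\beta*$. The bias is therefore at most
$$\|\phi-U_\beta*\phi\|_1\,\|g_n-U_\beta*g_n\|_\infty\le C\beta^{\kappa_n+s}.$$

For the variance, split $\phi$ at $t=\beta$. The part with $t\le\beta$ has $L^1$ norm at most $C\beta^{\kappa_n}$. The other part has squared $L^2$ norm at most $C\beta^{2\kappa_n-1}$, because $\kappa_n\to\kappa^*<1/2$. By Young's inequality, the variance is at most
$$n^{-1}\|g_n\|_\infty\|W_\beta*\phi\|_2^2\le Cn^{-1}\beta^{2\kappa_n-1}=C\beta^{2(\kappa_n+s)}.$$
Hence $|\tilde\theta_n-\theta_n|=O_P(r_n)$. ∎

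## E Proof of Proposition 4.1

We first show that $f_{\theta_0}$ satisfies (A). It belongs to $C^{k_0-1}$, where $k_0=-1/\xi_0$. The inequality $k_0-1>1-\kappa_0$ is equivalent to $\xi_0>-(1+\alpha)/(2+\alpha)$. The unique target is $\theta_0$, and the Hessian $J$ exists by Lemma A.2.

The integrand of the density power divergence is nonnegative. Applying Fatou's lemma along $\theta_0+tv$ as $t\to0$ gives
$$v^\top Jv\ge(1+\alpha)\int_{-\infty}^{b_0}\big(v^\top\nabla\log f_{\theta_0}\big)^2f_{\theta_0}^{1+\alpha}.$$
As $x\uparrow b_0$, the scores for $b$, $k$ and $\lambda$ have exact orders $(b_0-x)^{-1}$, $|\log(b_0-x)|$ and $1$. They are therefore linearly independent, and $J$ is positive definite.

**Part 1.** Apply Lemma A.3 to $g_\varepsilon\to f_{\theta_0}$, with smoothness $\min(s,k_0-1)$. Since $b^*\to b_0$ and $q$ is continuous, $g_\varepsilon(b^*)\ge\varepsilon q(b^*)>0$ for small $\varepsilon$.

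**Part 2.** Construct $V$, $\Pi$ and $\eta_n$ as at the start of Appendix C, with $g=f_{\theta_0}$. One replaced observation does not affect (7).

Fix $\delta>0$ with $x+\delta<b_0+\rho$. Every observation lies at least $\delta$ below $x+\delta$. The uniform law of large numbers therefore gives
$$\partial_bH_n\big(x+\delta,\eta_n(x+\delta)\big)\to\Pi'(x+\delta)>0 .$$
At $b=x$ the right derivative is $-\infty$. As in Step 3 of Appendix C, minimizing over $[x,x+\delta]\times B$ produces whp a local minimizer with $x<b<x+\delta$. Letting $\delta\to0$ slowly completes the proof. ∎

## References

Basu, A., Harris, I. R., Hjort, N. L., and Jones, M. C. (1998). Robust and efficient estimation by minimising a density power divergence. *Biometrika*, 85:549–559.

Bücher, A. and Segers, J. (2017). On the maximum likelihood estimator for the Generalized Extreme-Value distribution. *Extremes*, 20:839–872.

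Chen, J., Tan, X., and Zhang, R. (2008). Inference for normal mixtures in mean and variance. *Statistica Sinica*, 18:443–465.

Chernoyarov, O. V., Dachian, S., and Kutoyants, Yu. A. (2018). On parameter estimation for cusp-type signals. *Annals of the Institute of Statistical Mathematics*, 70:39–62.

Coles, S. (2001). *An Introduction to Statistical Modeling of Extreme Values*. Springer.

Dombry, C. (2015). Existence and consistency of the maximum likelihood estimators for the extreme value index within the block maxima framework. *Bernoulli*, 21:420–436.

Huet, N. and Prosdocimi, I. (2025). Robust and efficient estimation for the Generalized Extreme-Value distribution with application to flood frequency analysis in the UK. arXiv:2510.03338.

Juárez, S. F. and Schucany, W. R. (2004). Robust and efficient estimation for the generalized Pareto distribution. *Extremes*, 7:237–251.

Newey, W. K., Hsieh, F., and Robins, J. M. (2004). Twicing kernels and a small bias property of semiparametric estimators. *Econometrica*, 72:947–962.

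Newey, W. K. and McFadden, D. (1994). Large sample estimation and hypothesis testing. In *Handbook of Econometrics*, volume 4. Elsevier.

Reeds, J. A. (1985). Asymptotic number of roots of Cauchy location likelihood equations. *Annals of Statistics*, 13:775–784.

Roy, S., Sarkar, A., Ghosh, A., and Basu, A. (2023). Asymptotic breakdown point analysis for a general class of minimum divergence estimators. arXiv:2304.07466.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Zhang, L. and Shaby, B. A. (2022). Uniqueness and global optimality of the maximum likelihood estimator for the generalized extreme value distribution. *Biometrika*, 109:853–864.
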